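# Dimension-Free Sharpness of Ellipsoidal Bounds for Square Uncertain Linear Equations with Independent Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a converse to the linear matrix inequality (LMI) of Calafiore and El Ghaoui for enclosing the solutions of uncertain linear equations in an ellipsoid. The nominal matrix is square and nonsingular, and the uncertainty consists of independent real blocks entering in linear fractional form. Let $J(\rho)$ be the root-trace size of the best LMI ellipsoid at uncertainty level $\rho$, and $J_*(\rho)$ that of the best enclosing ellipsoid. If the LMI is feasible at level $R\rho$, with $R\ge200$, then
$$J(\rho)\le\sqrt3\,J_*(\rho)^{1-\theta}J(R\rho)^\theta,\qquad \theta=\log4/\log(R/5).$$
The constants do not depend on the number of unknowns, or on the number and sizes of the blocks. A similar estimate holds for the volume, and both yield a computable accuracy guarantee whenever the LMI is feasible. The converse fails for repeated scalar parameters. For these we give a modified test with a guarantee of the same form, under a scaling hypothesis and at a cost exponential in their number.

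**Keywords:** Uncertain linear equations, semidefinite relaxation, Grothendieck inequality, set-valued prediction.

## 1 Introduction

The subject of this paper is the accuracy of a standard semidefinite method for bounding the solutions of linear equations with uncertain coefficients.

Uncertain linear equations (ULE) occur in identification, structural analysis and state estimation, and many enclosure methods are available, see e.g. [8, 10]. For data given by a linear fractional representation (LFR), Calafiore and El Ghaoui [6, Theorem 2.1] found an LMI that is sufficient for an ellipsoid to contain the solution set. They proved necessity for one full block, under a strict feasibility assumption, and left open how sharp the condition is in general.

The closest accuracy results concern affine dependence on the uncertainty. For sums of ellipsoids the loss is at most $\sqrt{\pi/2}$, see [2, 12] and [6, Remark 3.1]. The matrix cube theorem [3] and the robust norm estimates of [9] also treat affine perturbations. For rational dependence, scaling conditions are exact against operator-valued uncertainty [1], but their gap for ordinary uncertainty is unbounded [16, 18]. With repeated real parameters, even approximating the structured singular value is NP-hard [7]. Sum-of-squares hierarchies converge to the optimal ellipsoid [13, 17], at the price of programs of growing size.

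Here we consider square systems with a nonsingular nominal matrix and independent blocks. We show that every enclosing ellipsoid satisfies the LMI after an explicit enlargement, provided the LMI is feasible at a level at least 200 times larger. There are two consequences.

- With no feasibility margin at all, the conservatism is controlled by the growth of the computed ellipsoid between the levels $\rho/200$ and $\rho$.
- For uniquely solvable systems with $\ell$ blocks, the LMI is exact up to an absolute factor in the uncertainty level, outside a set of levels of logarithmic measure $O(\log 2\ell)$. This order is optimal.

To our knowledge, these are the first dimension-free accuracy bounds for this LMI that allow general linear fractional dependence on independent blocks. The constants are large, and the factor $\sqrt{\pi/2}$ remains better in the additive case.

The tools are classical: semidefinite duality, Grothendieck's inequality, and a factorization argument of Maurey–Nikishin type (see [15] for background). The new step is to fix the blocks in groups, choosing each group so that the feedback it creates is small, and recomputing the relaxation after each group.

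Section 2 proves the converse. Sections 2.1 and 2.2 derive its consequences, Section 2.3 treats repeated parameters, and Section 2.4 gives examples that delimit the results. Section 3 applies them to set-valued prediction. Auxiliary lemmas and one longer proof are in the appendices.

### 1.1 Notation and preliminaries

The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. If the rows of a vector or matrix $U$ are partitioned into blocks $U_1,\dots,U_\ell$, we put
$$|U|=(\|U_1\|_F,\dots,\|U_\ell\|_F).$$
Inequalities, squares and square roots of such vectors are componentwise. For a set $\mathcal F$ of indices, $U_{\mathcal F}$ is $U$ with the blocks outside $\mathcal F$ replaced by zero.

**Ellipsoids.** For $P\succ0$, let $\mathcal E(P,\hat x)=\{x:\|P^{-1/2}(x-\hat x)\|\le1\}$. Its size $\varphi(P)$ is either $(\operatorname{trace}P)^{1/2}$ (trace criterion) or $(\det P)^{1/(2n)}$ (volume criterion). Flat ellipsoids are covered by taking infima.

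**Uncertainty description.** Except in Section 2.3, $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_\ell)$, with independent real full blocks of arbitrary, possibly rectangular, sizes. Non-repeated scalars are $1\times1$ blocks. *Level $\rho$* means $\|\Delta\|\le\rho$.

## 2 A converse for uncertain linear equations

Consider $A(\Delta)x=y(\Delta)$, where
$$[A(\Delta)\ \ y(\Delta)]=[A\ \ y]+L\Delta(I-H\Delta)^{-1}[R_A\ \ R_y]\tag{2.1}$$
and $A\in\mathbb R^{n,n}$ is nonsingular. Put
$$x_0=A^{-1}y,\quad C=-A^{-1}L,\quad M=H+R_AC,\quad b=R_Ax_0-R_y.$$
When the LFR is well-posed, the equations are equivalent to
$$x=x_0+Cp,\qquad q=Mp+b,\qquad p=\Delta q.\tag{2.2}$$
We work with (2.2), whose solution set at level $\rho$ is
$$\mathcal X(\rho)=\{x_0+Cp:\ |p|\le\rho|Mp+b|\}.$$
Every quadruple $(x_0,C,M,b)$ arises in this way, with $A=I$ and $R_A=0$.

We call $\mathcal E(P,\hat x)$ *certified at level $\rho$* if there is $\lambda\in\mathbb R_+^\ell$ such that, for all $p$ and all real $t$,
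$$\|P^{-1/2}(Cp+(x_0-\hat x)t)\|^2+\sum_i\lambda_i\big(\rho^2\|(Mp+bt)_i\|^2-\|p_i\|^2\big)\le t^2.\tag{2.3}$$
The kernel of $[A\ L\ y]$ consists of the vectors $(x_0t+Cp,\,p,\,-t)$. Hence, by a Schur complement, (2.3) with $\rho=1$ is exactly the LMI (2.19) of [6]. Setting $t=1$ shows that a certified ellipsoid contains $\mathcal X(\rho)$.

Suppose the variables $p_i$ of some set of blocks affect neither $x$ nor the $q_i$ of the other blocks. Deleting that set changes neither $\mathcal X(\rho)$ nor the family of certified ellipsoids, so in proofs we assume that no such nonempty set exists. Then every certificate has $\lambda>0$, as is seen by taking $t=0$ and $p$ supported on $\{i:\lambda_i=0\}$.

We begin with normalized data. Let $R\ge200$ and $\gamma=1/R$, and assume
$$\|Cp\|^2+R^2\|Mp\|^2\le\|p\|^2\quad\text{for all }p.\tag{2.4}$$
For $w\in\mathbb R^\ell_+$ define
$$\nu(w)=\sup\Big\{\sum_{k\ge1}\|CU_k\|_F:\ |U_1|\le w,\ \ |U_{k+1}|\le|MU_k|\Big\},\tag{2.5}$$
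where the matrices $U_k$ may have any number of columns. We abbreviate $\nu(|U|)$ to $\nu(U)$. By Lemma A.1, $\nu$ is monotone, homogeneous and subadditive, and
$$\nu(w)=\sup_{|U|\le w}\big(\|CU\|_F+\nu(MU)\big)\le\frac{\|w\|}{1-\gamma}.\tag{2.6}$$
Lemma A.4 shows that $\nu$ dominates the relaxation. The next lemma compares it with the actual solutions.

**Lemma 2.1.** *Assume (2.4). For vectors $b,d$, let*
$$\Phi=\|d\|+\nu(b),\qquad m=\max\{\|d+Cp\|:\ |p|\le|Mp+b|\}.$$
*Then $\Phi\le4^\ell m$, and for every integer $j\ge0$,*
$$\Phi\le4^j\Big(m+\frac{(5\gamma)^j}{1-\gamma}\,\|b\|\Big).\tag{2.7}$$

**Proof.** We first describe how blocks are eliminated. Let $\mathcal F$ be a set of blocks, and let $\Delta$, with $\|\Delta\|\le1$, vanish outside $\mathcal F$. For $p$ supported on $\mathcal F^c$, the equation
$$\tilde p=p+\Delta(M\tilde p+bt)$$
has a unique solution, because $\|M\|\le\gamma$. Define reduced data on $\mathcal F^c$ by
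$$C'p+d't=C\tilde p+dt,\qquad M'p+b't=(M\tilde p+bt)_{\mathcal F^c}.$$
Primes will denote quantities of the reduced system. A feasible $p$ for that system gives a feasible $\tilde p$, so $m'\le m$. At $t=0$ we have $\|\tilde p_{\mathcal F}\|\le\|(M\tilde p)_{\mathcal F}\|$, so $(M',C')$ again satisfies (2.4).

Let $\beta=\|b\|$. We claim that $\mathcal F$ and $\Delta$ can be chosen so that
$$\beta'\le5\gamma\beta,\qquad\Phi'\ge\Phi/4.\tag{2.8}$$
If $\beta\Phi=0$, eliminate all blocks with $\Delta=0$. Otherwise we proceed in three steps.

1. *Choice of $\mathcal F$.* Put $\tau=0.26$ and $\sigma=\tau\Phi/(\gamma\beta)$. Lemma A.2 gives $\mathcal F$ such that
$$\nu(v)\le\sigma\|v\|\ \text{ for $v$ supported on }\mathcal F,\qquad \|b_{\mathcal F^c}\|\le\gamma\beta/\tau.\tag{2.9}$$
For any admissible $\Delta$, let $p_\Delta=(I-\Delta M)^{-1}\Delta b$. Then $d'=d+Cp_\Delta$ and $b'=(b+Mp_\Delta)_{\mathcal F^c}$. Hence
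$$\beta'\le\gamma\beta\Big(\frac1\tau+\frac1{1-\gamma}\Big)\le5\gamma\beta .$$

2. *Choice of $\Delta$.* Consider the seminorm $\Psi(Z,V)=\|Z\|_F+\nu(V_{\mathcal F^c})$. If $|U|\le|b_{\mathcal F}|$, then (2.9) gives $\nu((MU)_{\mathcal F})\le\sigma\gamma\beta=\tau\Phi$. By (2.6) and Lemma A.3, there is therefore a *vector* $u$ with $|u|\le|b_{\mathcal F}|$ and
$$\nu(b_{\mathcal F})\le\tau\Phi+K_G\,\Psi(Cu,Mu),$$
where $K_G<1.783$ is Grothendieck's constant. Since the blocks are independent and full, some admissible $\Delta$ satisfies $\Delta b=u$. The vector
$$e=\tfrac12(p_\Delta-p_{-\Delta})-u=\sum_{k\ge1}(\Delta M)^{2k}u$$
is supported on $\mathcal F$. Thus (2.6) and (2.9) give
$$\Psi(Ce,Me)\le\nu(e)\le\frac{\tau\gamma}{1-\gamma^2}\Phi.$$
Among the three choices $0,\Delta,-\Delta$, adopt one that maximizes $\Psi(d',b')$, and call it $\Delta$ from now on. Then
$$\Psi(d,b)\le\Psi(d',b'),\qquad \Psi(Cu,Mu)\le\Psi(d',b')+\Psi(Ce,Me).$$
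Since $\Phi\le\Psi(d,b)+\nu(b_{\mathcal F})$, we obtain
$$\Phi\le(1+K_G)\Psi(d',b')+\Big(\tau+\frac{K_G\tau\gamma}{1-\gamma^2}\Big)\Phi .$$
With $\gamma\le0.005$, this yields
$$\|d'\|+\nu(b')=\Psi(d',b')\ge0.265\,\Phi.\tag{2.10}$$

3. *Passage from $\nu$ to $\nu'$.* Let $\eta\ge0$ be the least constant such that $\nu(w)\le\nu'(w)+\eta\|w\|$ for all $w$ supported on $\mathcal F^c$. It is finite by (2.6). For such $w$ and $|U|\le w$, let $\tilde U$ solve $\tilde U=U+V$ with $V=\Delta M\tilde U$. Then
$$\|V\|_F\le\|M\tilde U\|_F\le\frac{\gamma\|w\|}{1-\gamma}.$$
Use $U=\tilde U-V$ and (2.6), and apply (2.9) to $V$ and to $(M\tilde U)_{\mathcal F}$:
$$\begin{aligned}
\|CU\|_F+\nu(MU)&\le\|C\tilde U\|_F+\nu(M\tilde U)+\nu(V)\\
&\le\|C'U\|_F+\nu(M'U)+\frac{2\sigma\gamma}{1-\gamma}\|w\|\\
&\le\nu'(w)+\Big(\eta\gamma+\frac{2\sigma\gamma}{1-\gamma}\Big)\|w\|.
\end{aligned}$$
The last line uses $\|M'\|\le\gamma$ and (2.6) for the reduced system. Taking the supremum over $U$ gives $\eta\le2\sigma\gamma/(1-\gamma)^2$, and so
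$$\eta\beta'\le\frac{10\tau\gamma}{(1-\gamma)^2}\Phi\le0.014\,\Phi.$$
Together with (2.10), this proves (2.8).

Now apply (2.8) $j$ times. At every stage the constant term has norm at most $m$, because $p=0$ is feasible. The bound in (2.6) then gives (2.7). Finally, as long as $\beta>0$, the inequality $\beta'<\beta$ forces $\mathcal F\ne\emptyset$. Thus $\beta=0$ after $\ell$ steps, and $\Phi\le4^\ell m$. □

Our main result follows.

**Theorem 2.1.** *Let $A$ be square and nonsingular, and let $\Delta$ consist of $\ell$ independent real full blocks. Suppose that $\mathcal E(\bar P,\bar x)$ is certified at level $R\rho$, where $R\ge200$. If $\mathcal E(P,\hat x)$ is any ellipsoid containing $\mathcal X(\rho)$, then:*

*(i) for every integer $j\ge0$, the ellipsoid $\mathcal E(P_j,\hat x)$ is certified at level $\rho$, where*
$$P_j=\tfrac32\,16^j\Big(P+(5/R)^{2j+2}\bar P\Big);\tag{2.11}$$

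*(ii) the ellipsoid $\mathcal E(\tfrac32\,16^\ell P,\hat x)$ is certified at level $\rho$.*

**Proof.** Replacing $(M,b)$ by $(\rho M,\rho b)$, we may take $\rho=1$. Let $\bar\lambda>0$ be the multipliers of the given certificate, and put
$$\varepsilon=(5/R)^{j+1},\qquad\Pi=P+\varepsilon^2\bar P.$$
Multiply both $p_i$ and $q_i$ by $\sqrt{\bar\lambda_i}/\varepsilon$, which preserves the relation $p=\Delta q$. Replace $C$ by $\Pi^{-1/2}C$, and let $d=\Pi^{-1/2}(x_0-\hat x)$.

Since $\Pi\succeq\varepsilon^2\bar P$, the given certificate at $t=0$ implies (2.4) for the new data. At $p=0$ it implies $\|b\|\le\gamma/\varepsilon$. Since $\Pi\succeq P$, we have $m\le1$. Lemma 2.1 gives
$$\Phi\le4^j\Big(1+\frac1{5(1-\gamma)}\Big)<\alpha,\qquad \alpha=\sqrt{3/2}\;4^j.$$
Apply Lemma A.4, divide by $\alpha^2$, and undo the scaling. The result is (2.3) for $\alpha^2\Pi=P_j$.

For (ii), repeat the argument with $\Pi=P$ and any $\varepsilon>0$ such that $P\succeq\varepsilon^2\bar P$, using $\Phi\le4^\ell m$. □

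**Remark 2.1.** The ellipsoid $\mathcal E(\bar P,\bar x)$ may be very crude. Its weight in (2.11) is multiplied by $(20/R)^2\le1/100$ each time $j$ increases by one.

### 2.1 Accuracy of the optimal size

Let $J(\rho)$ be the infimum of $\varphi(P)$ over ellipsoids certified at level $\rho$. This is the size delivered by the convex program of [6]. Let $J_*(\rho)\le J(\rho)$ be the infimum over all ellipsoids containing $\mathcal X(\rho)$.

**Corollary 2.1.** *Let $A$ and $\Delta$ be as in Theorem 2.1. If $R\ge200$ and $J(R\rho)<\infty$, then*
$$J(\rho)\le c\,J_*(\rho)^{1-\theta}J(R\rho)^\theta,\qquad\theta=\frac{\log a}{\log(R/5)},\tag{2.12}$$
*with $(c,a)=(\sqrt3,4)$ for the trace and $(c,a)=(5,5)$ for the volume. Under the sole condition $J(\rho)<\infty$, both criteria satisfy*
$$J(\rho/200)^2\le25\,J_*(\rho/200)\,J(\rho)\le25\,J_*(\rho)\,J(\rho).\tag{2.13}$$

**Proof.** Put $Q=R/5$, and take $P,\bar P$ as in Theorem 2.1.

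For the trace, we may assume $r=\varphi(\bar P)/\varphi(P)\ge1$, since $\mathcal E(\bar P,\bar x)$ also contains $\mathcal X(\rho)$. With $j=\lfloor\log_Qr\rfloor$,
$$\varphi(P_j)\le\sqrt3\,4^j\varphi(P)\le\sqrt3\,r^\theta\varphi(P).$$

For the volume, average the quadratic inequalities that define the two ellipsoids. This shows that $\mathcal X(\rho)$ lies in an ellipsoid with matrix $P'=2(P^{-1}+\bar P^{-1})^{-1}$, and $P'\preceq2P$, $P'\preceq2\bar P$. Form the matrices $P_j$ from $P'$. For a fixed center, the left side of (2.3) is linear in the inverse matrix and the multipliers. Therefore $W^{-1}$ is certified, where
$$W=\sum_{j=0}^{j_0}\tfrac9{25}\big(\tfrac{16}{25}\big)^jP_j^{-1}$$
and $j_0$ is arbitrary. Choose coordinates with $P'=I$ and $\bar P=\operatorname{diag}(r_k^2)$, so that $\sqrt2\,r_k\ge1$. For large $j_0$, the term $j=\lfloor\log_Q(\sqrt2\,r_k)\rfloor$ gives
$$W_{kk}\ge\tfrac3{25}\,25^{-j}\ge\tfrac3{25}(2r_k^2)^{-\theta}.$$
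As $W$ is diagonal,
$$\varphi(W^{-1})\le\tfrac5{\sqrt3}\,2^{\theta/2}\varphi(P')^{1-\theta}\varphi(\bar P)^\theta\le5\,\varphi(P)^{1-\theta}\varphi(\bar P)^\theta.$$

Taking infima proves (2.12). For (2.13), apply it at level $\rho/200$ with $R=200$, and use $\theta<1/2$ and $J_*(\rho/200)\le J(\rho)$. □

**Remark 2.2 (Growth exponent).** When the two sizes are positive and finite, define $\kappa$ by $J(\rho)=200^\kappa J(\rho/200)$. Then (2.13) gives
$$J(\rho)/J_*(\rho)\le25\cdot200^{2\kappa}.$$
Thus solving the program a second time bounds its conservatism, whatever the dimensions. Section 2.4.1 shows that exponential dependence on $\kappa$ is unavoidable.

### 2.2 Accuracy in terms of the uncertainty level

Conservatism can also be measured by enlarging the uncertainty, as in [3]. Call (2.2) *regular at level $r$* if $I-M\Delta$ is nonsingular whenever $\|\Delta\|\le r$.

**Corollary 2.2.** *Let $K=200^3$. There is an absolute constant $c_0$ with the following property. For $A$ and $\Delta$ as in Theorem 2.1, and for either criterion, there is a set $E\subset(0,\infty)$ with $\int_E d\rho/\rho\le c_0\log(2\ell)$ such that*
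$$J_*(\rho)\le J(\rho)\le J_*(K\rho)$$
*whenever $\rho\notin E$ and the system is regular at level $K\rho$.*

**Proof.** The argument is given in Appendix B. □

Section 2.4.2 shows that the order $\log\ell$ cannot be improved for any fixed $K$.

### 2.3 Repeated scalar parameters

Now let $\Delta=\operatorname{diag}(\delta_1I,\dots,\delta_sI,\Delta_1,\dots,\Delta_\ell)$, and let $\mathcal X(\rho)$ be the corresponding solution set of (2.2). In the LMI of [6], the sum in (2.3) becomes
$$\rho^2q^TTq+2\rho\,q^TGp-p^TSp,\qquad q=Mp+bt.$$
The scalings are block-diagonal. On a repeated block, $S=T\succeq0$ and $G$ is skew-symmetric.

Theorem 2.1 fails for this LMI. Consider
$$q_1=(t,p_{2,1}),\quad q_2=(t,p_{1,1}),\quad p_k=\delta_kq_k,\quad x=p_{1,2}-p_{2,2}.$$
At $t=1$ we have $x=\delta_1\delta_2-\delta_2\delta_1=0$. The four scalar channels form no loop, so positive diagonal scalings certify some interval at every level. The conclusion of Theorem 2.1 would then give arbitrarily short certified intervals.

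However, replace $t$ by a unit row vector in $\mathbb R^2$, and put $p_k=q_kX_k$, where $X_1,X_2$ are anticommuting symmetric orthogonal $2\times2$ matrices. Sum the LMI at level $1$ over the two columns. All scaling terms cancel, while $x=2tX_2X_1$ has norm $2$ and is orthogonal to $t$. Every certified interval therefore has half-length at least $2$.

The guarantee can be recovered with a different test. For $j\ge1$, let
$$\mathcal G_j=\Big\{\rho\cos\frac{(2k-1)\pi}{4j}:\ k=1,\dots,2j\Big\}^s.$$
Say that an ellipsoid *passes the grid test* if it is certified at level $\rho$ for each of the systems with independent blocks obtained by fixing $\delta\in\mathcal G_j$. This is a system of $(2j)^s$ LMIs.

**Theorem 2.2.** *Let $A$ be square and nonsingular. Suppose that $\mathcal E(\bar P,\bar x)$ satisfies the LMI of [6] at level $R\rho$, $R\ge200$, with $S,T\succ0$ and $G=0$. Fix $j\ge1$.*

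*(i) If $\mathcal E(P',\hat x)$ passes the grid test, then $\mathcal X(\rho)\subseteq\mathcal E\big(3P'+(5/R)^{2j+2}\bar P,\hat x\big)$.*

*(ii) If $\mathcal X(\rho)\subseteq\mathcal E(P,\hat x)$, then $\mathcal E(P_j,\hat x)$ passes the grid test, and the resulting enclosure in (i) lies in $\mathcal E(4P_j,\hat x)$.*

**Proof.** Take $\rho=1$, and rescale $p$ and $q$ by $S^{1/2}$ and $T^{1/2}$. This leaves $\Delta$ unchanged, and the hypothesis gives
$$\|\bar P^{-1/2}C\|\le1,\qquad\|M\|\le1/R,\qquad\|b\|\le1/R.$$
In particular, the repeated channels can be eliminated for fixed $\delta$. Their scaling terms are nonnegative when $p_k=\delta_kq_k$, so each resulting system inherits the certificate at level $R$. Theorem 2.1 now gives (ii).

For (i), fix the full blocks and a vector $v$, and write $f(\delta)=v^T(x-\hat x)$. Truncate
$$x=x_0+\sum_{k\ge1}C\Delta(M\Delta)^{k-1}b$$
after $k=j$. This gives a polynomial $f_j$ of total degree at most $j$, with
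$$|f-f_j|\le\omega\sqrt{v^T\bar Pv}\ \text{ on }[-1,1]^s,\qquad\omega=R^{-j}/(R-1).$$

We use a known estimate for Chebyshev grids, cf. [14], whose proof is short. Let $|f_j|$ attain its maximum over the cube at $\cos\phi$. Choose a grid point $\cos(\phi+u)$ with $\|u\|_\infty\le\pi/(4j)$. The function $h(z)=f_j(\cos(\phi+zu))$ has frequencies of modulus at most $\pi/4$, and $|h|$ is maximal on $\mathbb R$ at $0$. Bernstein's inequality gives $|h''|\le(\pi/4)^2|h(0)|$, so
$$|h(1)|\ge(1-\pi^2/32)|h(0)|\ge\tfrac23|h(0)|.$$

On the grid, $|f|\le\sqrt{v^TP'v}$. Hence, on the whole cube,
$$|f|\le\tfrac32\sqrt{v^TP'v}+\tfrac52\omega\sqrt{v^T\bar Pv}\le\sqrt{v^T(3P'+25\omega^2\bar P)v}.$$
Since $5\omega\le(5/R)^{j+1}$ and $v$ is arbitrary, (i) follows. □

### 2.4 Examples

#### 2.4.1 Exponential dependence on the growth exponent

For a real matrix $B$, let $\operatorname{opt}(B)$ be the maximum of $\delta^TB\delta'$ over sign vectors. Let $\operatorname{sdp}(B)$ be the maximum of $\sum_i\|\sum_kB_{ik}u_k\|$ over unit vectors $u_k$. The supremum over $B$ of the ratio $\operatorname{sdp}(B)/\operatorname{opt}(B)$ is $K_G$.

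Form a stage with input $z$, two layers of scalar blocks $q'_k=z$ and $q=Bp'$, and output $\sum_ip_i$. Cascade $h$ independent stages, with first input $t$ and last output $x$. Then $J_*(1)=\operatorname{opt}(B)^h$. Multipliers that decrease fast enough along the layers show that $J(1)<\infty$. Rescaling layer $k$ by $\rho^k$ gives $J(\rho)=\rho^{2h}J(1)$, so $\kappa=2h$.

With row vectors in place of scalars, each stage can multiply the norm of its input by $\operatorname{sdp}(B)$. Indeed, take $p'_k=\|z\|u_k$ and $p_i=\|q_i\|e$, where $e$ is a unit vector orthogonal to the unit vector $t$. Summing (2.3) over the columns gives
$$\frac{J(1)}{J_*(1)}\ge\Big(\frac{\operatorname{sdp}(B)}{\operatorname{opt}(B)}\Big)^{\kappa/2}.$$
For $B=\begin{bmatrix}1&1\\1&-1\end{bmatrix}$ the right side is $2^{\kappa/4}$.

Other polynomial-time methods face the same obstacle. Approximating $\operatorname{opt}(B)$ within any factor below $\pi/2$ is NP-hard, even for $B\succeq0$ [5]. So for fixed even $\kappa$, approximating $J_*(1)$ within any factor below $(\pi/2)^{\kappa/2}$ is NP-hard.

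#### 2.4.2 Size of the exceptional set

Take $\ell\ge2$ scalar blocks, $C=I$, and $M_{ik}=\operatorname{sign}(k-i)$, a matrix known from Rump's work [16]. Suppose $p=\Delta Mp$ with $\|\Delta\|<1$, and put $z_i=\sum_{k>i}p_k-\sum_{k\le i}p_k$. Then
$$z_i=\frac{1-\delta_i}{1+\delta_i}\,z_{i-1},\qquad z_\ell=-z_0,$$
which forces $p=0$. Thus the system is regular, and $J_*$ is finite, at every level below $1$.

On the other hand, $M$ is skew-symmetric, so its spectral radius is $\|M\|\ge\lfloor\ell/2\rfloor$. Condition (2.3) at $t=0$ therefore requires $\rho\le1/\lfloor\ell/2\rfloor$. All levels between $1/\lfloor\ell/2\rfloor$ and $1/K$ are exceptional, and for fixed $K$ their logarithmic measure is $\log\ell-O(1)$.

#### 2.4.3 Overdetermined equations

Let $x\in\mathbb R^2$ satisfy $x=\Delta_0\in\mathbb R^{2,1}$ and $u_i^Tx=\delta_iv_i^Tx$ for $i=1,2,3$. Here each pair $u_i,v_i$ is orthonormal, and the lines spanned by the $v_i$ are $60^\circ$ apart. At level $1$, a nonzero solution would lie within $45^\circ$ of all three lines, which is impossible. So the solution set is $\{0\}$.

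The LMI of [6] reads
$$\|P^{-1/2}(x-\hat xt)\|^2+\lambda_0(\rho^2t^2-\|x\|^2)+\sum_i\lambda_i\big(\rho^2(v_i^Tx)^2-(u_i^Tx)^2\big)\le t^2.$$
It is feasible at every level. At level $1$, summing over $(x,t)=(0,1)$, $(e_1/\sqrt2,0)$, $(e_2/\sqrt2,0)$ gives $\operatorname{trace}P^{-1}\le2$. Hence Theorem 2.1 does not extend to rectangular $A$.

## 3 Set-valued prediction for uncertain systems

Consider $x_+=\mathcal A(\tilde\Delta)x+\mathcal B(\tilde\Delta)u$, where $x$ lies in a given ellipsoid, $\|u\|\le1$, $\|\tilde\Delta\|\le1$, and
$$[\mathcal A(\tilde\Delta)\ \ \mathcal B(\tilde\Delta)]=[\mathcal A\ \ \mathcal B]+\tilde L\tilde\Delta(I-\tilde H\tilde\Delta)^{-1}[\tilde R_{\mathcal A}\ \ \tilde R_{\mathcal B}]$$
is well-posed. By [6, Proposition 3.1], the one-step reachable set is the solution set of a ULE with $A=I$ and $\Delta=\operatorname{diag}(\tilde\Delta,\delta_x,\delta_u)$, where $\delta_x,\delta_u$ are column blocks. If $\tilde\Delta$ has independent full blocks, Corollary 2.1 thus applies to the predictor for any $\tilde H$. For affine models the guarantee is unconditional.

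**Proposition 3.1.** *Let $\tilde H=0$, and let $\tilde\Delta$ have independent full blocks. If $\mathcal E(P,\hat x_+)$ contains the reachable set, then $\mathcal E(400P,\hat x_+)$ is certified at level $1$. In particular, $J(1)\le20J_*(1)$ for both criteria.*

**Proof.** Here $M$ only maps the blocks $\delta_x,\delta_u$ into those of $\tilde\Delta$. Fix $a\ge\max(1,\|M\|+\|b\|+\|C\|)$. Take multipliers $(aR)^{-2}$ on $\delta_x,\delta_u$ and $(aR)^{-4}$ on the other blocks, and put $\bar P=a^6R^4I$. Let $\Lambda$ denote blockwise multiplication by these multipliers. The nonzero blocks of
$$\begin{bmatrix}R\Lambda^{1/2}M\Lambda^{-1/2}&R\Lambda^{1/2}b\\ \bar P^{-1/2}C\Lambda^{-1/2}&0\end{bmatrix}$$
have norms at most $\|M\|/a$, $\|b\|/a$ and $\|C\|/a$. The matrix is thus a contraction, which means that $\mathcal E(\bar P,x_0)$ is certified at level $R$. In (2.11), $P_2\to384P$ as $R\to\infty$, so $P_2\preceq400P$ for large $R$. □

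The measurement update of [6] leads to rectangular equations, and our results do not cover it.

## 4 Conclusions

For square systems with a nonsingular nominal matrix and independent blocks, the sufficient condition of [6] has a converse with absolute constants. Its conservatism is bounded in terms of a computable growth exponent, and the exponential form of that bound is necessary. The converse fails for rectangular systems and for repeated parameters. In the latter case a grid test restores it, under the scaling hypothesis of Theorem 2.2.

The numerical constants have not been optimized. Section 2.4.1, with $j=2h$ and $R\to\infty$, shows that the base $16$ in (2.11) cannot be replaced by a number below $K_G$. Its best value remains open.

## Appendix

## A Technical lemmas

Lemmas A.1, A.2 and A.4 assume (2.4). We use the following observation twice. If $|U|\le|V|$, there is a linear map $\mathcal D$ such that
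$$\mathcal DV=U,\qquad|\mathcal DY|\le|Y|\ \text{ for all }Y.\tag{A.1}$$
Indeed, take $(\mathcal DY)_i=U_i\operatorname{trace}(V_i^TY_i)/\|V_i\|_F^2$, or zero when $V_i=0$.

**Lemma A.1 (Properties of $\nu$).** *The function $\nu$ is monotone, positively homogeneous and subadditive. It satisfies (2.6), and $\psi(u)=\nu(\sqrt u)^2$ is concave on $\mathbb R_+^\ell$.*

**Proof.** Monotonicity, homogeneity and the identity in (2.6) follow from (2.5). The bound in (2.6) follows from $\|C\|\le1$ and $\|U_k\|_F\le\gamma^{k-1}\|w\|$.

Let $(U_k)$ be admissible for $w+w'$, and write $U_{k+1}=\mathcal D_k(MU_k)$ using (A.1). Split $U_1$ blockwise into two terms bounded by $w$ and $w'$, and propagate each through these linear maps. This gives two admissible sequences with sum $(U_k)$, and proves subadditivity.

If $(U_k)$ and $(U_k')$ are admissible for $w$ and $w'$, then the concatenations $[U_k\ U_k']$ are admissible for $\sqrt{w^2+w'^2}$. The inequality
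$$\Big(\sum_k\sqrt{a_k^2+a_k'^2}\Big)^2\ge\Big(\sum_ka_k\Big)^2+\Big(\sum_ka_k'\Big)^2$$
shows that $\psi$ is superadditive. Being homogeneous of degree one, it is concave. □

**Lemma A.2 (Splitting).** *For $w\in\mathbb R_+^\ell$ and $\sigma>0$, there is a set $\mathcal F$ such that $\nu(v)\le\sigma\|v\|$ for all $v$ supported on $\mathcal F$, and $\|w_{\mathcal F^c}\|\le\nu(w)/\sigma$.*

**Proof.** For $\epsilon>0$, let $\mu$ be a supergradient of $\psi$ at the interior point $u_\epsilon=w^2+\epsilon\mathbf 1$. By homogeneity, $\psi(u)\le\mu^Tu$ for all $u\ge0$, with equality at $u_\epsilon$. In particular $\mu\ge0$. The set $\mathcal F=\{i:\mu_i\le\sigma^2\}$ has the first property, and
$$\sigma^2\|w_{\mathcal F^c}\|^2\le\mu^Tu_\epsilon=\psi(u_\epsilon).$$
Let $\epsilon\to0$ along a sequence on which $\mathcal F$ is constant. The function $\nu$ is continuous by monotonicity, subadditivity and (2.6), so the second property follows. □

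Grothendieck's inequality states that, for real numbers $a_{kl}$ and unit vectors $\zeta_k,\xi_l$,
$$\sum_{k,l}a_{kl}\,\zeta_k^T\xi_l\le K_G\max_{s_k,s'_l=\pm1}\sum_{k,l}a_{kl}s_ks_l',$$
where $K_G<1.783$ [11]. The next lemma is a block form of its lattice version, which is due to Krivine, see [15].

**Lemma A.3 (Rounding).** *Let $N$ be a block matrix, and let $\chi\ge0$ be monotone, positively homogeneous and subadditive on the nonnegative orthant. For every matrix $U$,*
$$\chi(|NU|)\le K_G\max\{\chi(|Nu|):\ u\text{ a vector},\ |u|\le|U|\}.$$

**Proof.** Let $X$ have $r$ rows. For $\epsilon\in\{\pm1\}^r$, write $X^T\epsilon=\alpha_\epsilon\xi_\epsilon$ with $\xi_\epsilon$ a unit vector, and put $x_\epsilon=2^{-r}\alpha_\epsilon\epsilon$. Then $X=\sum_\epsilon x_\epsilon\xi_\epsilon^T$. For any signs and any unit vector $v$, the Cauchy–Schwarz inequality gives
$$v^T\sum_\epsilon\pm x_\epsilon\le\Big(2^{-r}\sum_\epsilon\alpha_\epsilon^2\Big)^{1/2}\Big(2^{-r}\sum_\epsilon(v^T\epsilon)^2\Big)^{1/2}=\|X\|_F.$$
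Applying this to each block, we get $U=\sum_lu_l\xi_l^T$, with unit vectors $\xi_l$ and $|\sum_l\pm u_l|\le|U|$ for all signs.

By the Hahn–Banach theorem and monotonicity, there is $a\ge0$ with $a^Tv\le\chi(v)$ for all $v\ge0$, and with equality at $v=|NU|$. Choose $W$ with $|W|\le a$ and $\operatorname{trace}(W^TNU)=a^T|NU|$. Decompose $W=\sum_kw_k\zeta_k^T$ in the same way. Then
$$\chi(|NU|)=\sum_{k,l}(w_k^TNu_l)\,\zeta_k^T\xi_l\le K_G\max_{|w|\le a,\ |u|\le|U|}w^TNu.$$
Finally, $w^TNu\le a^T|Nu|\le\chi(|Nu|)$. □

**Lemma A.4 (Duality).** *If $\alpha>\|d\|+\nu(b)$, there is $\lambda\ge0$ such that, for all $p,t$,*
$$\|Cp+dt\|^2+\sum_i\lambda_i\big(\|(Mp+bt)_i\|^2-\|p_i\|^2\big)\le\alpha^2t^2.$$

**Proof.** Let $U$ be a matrix and $t$ a row vector with $\|U\|_F^2+\|t\|^2=1$. The vectors with components
$$\|CU+dt\|_F^2-\alpha^2\|t\|^2,\qquad\|(MU+bt)_i\|_F^2-\|U_i\|_F^2\quad(1\le i\le\ell)$$
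form a linear image of the positive semidefinite matrices of trace one. This set is compact and convex.

Suppose it meets the nonnegative orthant. Then $|U|\le|MU+bt|$, and $t\ne0$ because $\|M\|<1$. By (A.1), $U=\mathcal D(MU+bt)$. Hence $U=\sum_kU_k$, with $U_1=\mathcal D(bt)$ and $U_{k+1}=\mathcal D(MU_k)$. It follows that
$$\|CU+dt\|_F\le(\|d\|+\nu(b))\|t\|<\alpha\|t\|,$$
a contradiction.

Separation therefore gives nonnegative weights $\lambda_0,\dots,\lambda_\ell$ whose combination of the components is negative on the whole set. Taking $U=0$ shows that $\lambda_0>0$. Divide by $\lambda_0$. □

## B Proof of Corollary 2.2

Fix $R=200$, and let $\bar\rho\in(0,\infty]$ be the supremum of the levels at which (2.3) is feasible. Let $J_0$ be defined like $J$, with the center fixed at $x_0$.

1. *Centering.* At $p=0$, (2.3) gives $\|P^{-1/2}(x_0-\hat x)\|\le1$. It follows that $\lambda/2$ certifies $\mathcal E(4P,x_0)$. Thus $J\le J_0\le2J$.

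2. *Convexity.* With center $x_0$, and $\Lambda$ denoting blockwise multiplication by $\lambda$, (2.3) reads
$$N^T\operatorname{diag}(\rho^2\Lambda,P^{-1})N\preceq\operatorname{diag}(\Lambda,1),\qquad N=\begin{bmatrix}M&b\\C&0\end{bmatrix}.$$
The geometric mean $X\#Y$ of positive definite matrices is the largest symmetric $Z$ with $\begin{bmatrix}X&Z\\Z&Y\end{bmatrix}\succeq0$, and it commutes with inversion [4, Chapter 4]. So certificates for $P,P'$ at levels $r,r'$ give one for $P\#P'$ at level $\sqrt{rr'}$, with multipliers $\sqrt{\lambda\lambda'}$. Simultaneous diagonalization shows $\varphi(P\#P')^2\le\varphi(P)\varphi(P')$. Hence
$$J_0(\sqrt{rr'})^2\le J_0(r)J_0(r').$$
The function $J_0$ is nondecreasing. If it vanishes somewhere, it therefore vanishes on $(0,\bar\rho)$, and only step 5 is needed. Otherwise $\log J_0$ is convex in $\log r$, and
$$D(r)=\log\big(J_0(Rr)/J_0(r)\big)$$
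is nondecreasing for $Rr<\bar\rho$.

3. *Range of $D$.* A centered certificate at level $Rr$ has $\|P^{-1/2}Cp\|^2-\sum_i\lambda_i\|p_i\|^2\le0$. Multiplying this part of (2.3) by $R^2$ shows that $R^2\lambda$ certifies $P/R^2$ at level $r$. So $D(r)\ge\log R$.

   Now let $R^2r<\bar\rho$. Each point of $\mathcal X(Rr)$ equals $x(R)$, where
$$x(z)=x_0+zC\Delta(I-zM\Delta)^{-1}b,$$
$\|\Delta\|\le r$, and all blocks have rank at most one. The matrix $M\Delta$ has at most $\ell$ nonzero eigenvalues. By feasibility at level $R^2r$, their moduli are at most $R^{-2}$. Thus $h(z)=\det(I-zM\Delta)$ satisfies
$$(1-1/R)^\ell\le|h(z)|\le(1+1/R)^\ell\quad\text{for }|z|\le R.$$
For any center $\hat x$, the function $h(z)(x(z)-\hat x)$ is a polynomial of degree at most $\ell$. By Chebyshev's extremal inequality, any norm of its value at $R$ is at most $(2R)^\ell$ times the maximum of that norm on $[-1,1]$. Hence $J_*(Rr)\le(3R)^\ell J_*(r)$. Theorem 2.1(ii) and step 1 give $J_0(Rr)\le3(12R)^\ell J_0(r)$, so $D(r)\le9\ell$.

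4. *Levels below $\bar\rho/R^5$.* We argue as in Borel's growth lemma. By (2.13) and step 1,
$$\log J_*(r)\ge\log J_0(r)-D(r)-\log100.$$
Take $r=K\rho=R^3\rho$. Steps 2 and 3 yield
$$\log J_*(K\rho)\ge\log J(\rho)+2D(\rho)-D(K\rho).$$
So $J(\rho)>J_*(K\rho)$ forces $D(K\rho)>2D(\rho)$. Since $\log R\le D\le9\ell$, a sequence of such levels with successive ratios at least $K$ has at most $\log_2(2\ell)$ terms. A maximal sequence shows that all such levels lie in at most $\log_2(2\ell)$ intervals of the form $[r/K,Kr]$.

5. *The remaining levels.* Suppose $\bar\rho<\infty$, and let $r>\bar\rho$. No $\lambda\ge0$ makes $\sum_i\lambda_i(r^2\|(Mp)_i\|^2-\|p_i\|^2)$ negative definite, since a small multiple of it would certify a large ball. Separation, as in Lemma A.4, gives $U\ne0$ with $|U|\le r|MU|$.

   We apply standard Gaussian rounding. Let $g$ be a standard normal vector, and let $V$ have $\|V\|_F=1$ and singular values $s_k$. Markov's inequality gives
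$$\Pr\big(\|Vg\|>2\sqrt\ell\big)\le\frac1{4\ell},\qquad\Pr(\|Vg\|\le\epsilon)\le\sqrt e\,\prod_k(1+s_k^2/\epsilon^2)^{-1/2}\le\sqrt e\,\epsilon.$$
Apply the first bound to the nonzero blocks of $U$, and the second, with $\epsilon=1/(4\ell)$, to those of $MU$, after normalization. The total failure probability is at most $(1+\sqrt e)/4<1$. So some $p=Ug\ne0$ satisfies $|p|\le8\ell^{3/2}r|Mp|$, and the system is not regular at level $8\ell^{3/2}r$.

   Regularity at level $K\rho$ thus implies $\rho\le8\ell^{3/2}\bar\rho$.

Take for $E$ the union of the intervals from step 4 and, if $\bar\rho<\infty$, the interval $[\bar\rho/R^5,\,8\ell^{3/2}\bar\rho]$. Its logarithmic measure is $O(\log2\ell)$. □
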